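\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lm}{\mathcal{L}_\mu}
\newcommand{\Ln}{\mathcal{L}_\nu}
\newcommand{\Err}{\mathcal{E}_p}
\newcommand{\Com}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Steady-state diffusion approximation in Wasserstein distances of all orders $p>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the Wasserstein distance of any order $1<p<\infty$ between the invariant measure of a Markov chain and that of a uniformly elliptic diffusion with Lipschitz coefficients, assumed to converge exponentially fast in this distance. The diffusion need not be reversible and its noise may depend on the position. The bound consists of the errors on the two coefficients and of moments of order $3$ and $p+2$ of the jumps. It has no logarithmic factor and its constant does not depend on the dimension. For $p=2$, it removes the logarithmic term and the infinite series from a bound of Bonis. The proof solves Stein's equation for a single test function and uses a dimension-free Calder\'on--Zygmund inequality for non-reversible diffusions. We apply the result to Euler schemes with heavy-tailed noise.
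\end{abstract}

\section{Introduction}

Let $\mu$ be the invariant measure of a diffusion with generator $\Lm=b\cdot\nabla+\langle a,\nabla^2\rangle$. Let $\nu$ be invariant for a Markov chain whose increments have mean close to $sb$ and second moment close to $2sa$, where $s$ is a small time step. Steady-state diffusion approximation asks how far $\nu$ is from $\mu$. In the generator form of Stein's method \cite{Barbour}, used for queues in \cite{BD,Gurvich}, one takes a test function $f$, solves
\[
\Lm u=\int f\,d\mu-f,
\]
and compares $\Lm u$ with the action of the chain on $u$ by a Taylor expansion. Lipschitz test functions give the Wasserstein distance $W_1$. Their solutions $u$ just fail to have bounded third derivatives, which costs a logarithm in the bound of Fang, Shao and Xu \cite{FSX} for $a=I_d$, and a small power in the estimates of Gorham, Duncan, Vollmer and Mackey \cite{GDVM} for general $a$.

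For $p>1$, the distance $W_p$ is not a supremum over a fixed class of test functions. Ledoux, Nourdin and Peccati \cite{LNP} reached it by interpolating along the semigroup. Their approach was developed for Gaussian targets in \cite{Bonis20,FK}, and more recently in \cite{WM,ZX}. For other targets, the closest results we know concern $W_2$.
\begin{itemize}
\item Bonis \cite[Theorem 3]{Bonis} states a bound for a general chain and a reversible diffusion satisfying a curvature condition. It involves a logarithmic term and a series over all the moments of the jumps, which are subject to a Gaussian-type tail condition.
\item Cheng, Bartlett and Jordan \cite{CBJ} obtain the rate $\sqrt s$ for Langevin-like recursions with a strongly convex potential. For position-dependent noise, they assume almost sure bounds on the noise and three of its derivatives, and bounds on three derivatives of the log-density of $\mu$.
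\end{itemize}

In this work we prove a bound in $W_p$ for every $1<p<\infty$, for a general chain and a possibly non-reversible diffusion with Lipschitz coefficients. It is stated in Section~\ref{sec:main}. It has no logarithm, no series and no tail condition, and its constant is dimension-free. The proof has two ingredients. First, we show that $W_p(\nu,\mu)$ is detected by a single test function, adapted to $\nu$ and $\mu$, whose gradient is controlled at every point. This makes Stein's equation usable again. Second, we bound the third derivatives of the solution in $L^{p/(p-1)}(\mu)$, where no logarithm is lost. The required inequality is proved in Section~\ref{sec:reg}. Section~\ref{sec:euler} treats Euler schemes, for which we get the rate $\sqrt s$ in $W_p$ from $p+2$ moments of the noise.

Our hypotheses are not weaker than those of \cite{Bonis} in every respect: we do not treat general domains, diffusion matrices which degenerate or blow up, or superlinear drifts. Some quantitative regularity is unavoidable, however. Section~\ref{sec:sharp} shows that the inequality of \cite{Bonis} can fail under the hypotheses made there, and that our Lipschitz condition cannot be relaxed to a H\"older condition.

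\section{Notations}

The state space $E$ is $\RR^d$ or the torus $\TT^d=(\RR/\mathbb Z)^d$. On the torus, functions are identified with periodic functions, $y-x$ is a measurably chosen shortest representative, and $[x,y]$ is the corresponding segment. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Hilbert--Schmidt product and norm of vectors, matrices and tensors, and $\|\cdot\|_{\rm op}$ for the operator norm.

The letter $H$ stands for any finite-dimensional Euclidean space. The space $C_b^\infty(E,H)$ consists of the smooth functions which are bounded together with each of their derivatives. Operators act on them coordinate by coordinate.

We fix $1<p<\infty$ and set $q=p/(p-1)$. We write $\eta(f)=\int f\,d\eta$ and denote by $\mathcal P_p$ the probability measures on $E$ with a finite moment of order $p$. For $\nu,\mu\in\mathcal P_p$,
\[
W_p(\nu,\mu)=\inf\left\{\EE[\|X-Z\|^p]^{1/p}: X\sim\nu,\ Z\sim\mu\right\}.
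\]

\section{A steady-state diffusion approximation result of order $p$}\label{sec:main}

\subsection{Statement}

Let $b$ be a vector field and $a$ a field of symmetric positive-definite matrices on $E$. Set $\sigma=(2a)^{1/2}$ and let $X^x$ solve $dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t$ with $X_0=x$. Its generator is $\Lm$, and we denote its semigroup by $(P_t)_{t\ge0}$.

\begin{assumption}\label{ass:mu}
\begin{enumerate}[label=(\roman*)]
\item There is $\Lambda\ge1$ such that, for all $x,y\in E$,
\[
\Lambda^{-1}I_d\le a(x)\le\Lambda I_d,\qquad \|a(x)-a(y)\|\le\Lambda\|x-y\|,\qquad\|b(x)-b(y)\|\le\Lambda\|x-y\|.
\]
\item The semigroup has an invariant measure $\mu\in\mathcal P_p$, and there are $c\ge1$ and $\kappa>0$ such that $W_p(\eta P_t,\mu)\le ce^{-\kappa t}W_p(\eta,\mu)$ for all $\eta\in\mathcal P_p$ and $t\ge0$.
\end{enumerate}
\end{assumption}

For $p=2$, item (ii) is the convergence assumption of \cite{Bonis}, since the metric induced by $a$ is equivalent to the Euclidean one under (i). Here are two cases in which it holds. See \cite{Monmarche} for contraction in $W_p$ without global dissipativity.

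\begin{proposition}\label{pro:ergodic}
Suppose (i) holds. If $E=\TT^d$, then (ii) holds with $c,\kappa$ depending only on $p,\Lambda,d$. If $E=\RR^d$, then (ii) holds with $c=1$ provided that, for all $x,y$,
\[
\langle b(x)-b(y),x-y\rangle+\tfrac12\max(1,p-1)\|\sigma(x)-\sigma(y)\|^2\le-\kappa\|x-y\|^2 .
\]
\end{proposition}

On the chain we assume only the following.

\begin{assumption}\label{ass:nu}
The measure $\nu\in\mathcal P_p$ is invariant for a Markov kernel $K$ on $E$.
\end{assumption}

Given $s>0$, define
\begin{gather*}
b_K(x)=\frac1s\int(y-x)\,K(x,dy),\qquad a_K(x)=\frac1{2s}\int_{\|y-x\|\le1}(y-x)^{\otimes2}\,K(x,dy),\\
m_j(x)=\frac1s\int\min\left(\|y-x\|^{j+2},\|y-x\|^j\right)K(x,dy),\qquad j\in\{1,p\}.
\end{gather*}

\begin{theorem}\label{thm:main}
Let $1<p<\infty$. Under Assumptions~\ref{ass:mu} and~\ref{ass:nu}, for every $s>0$,
\[
\frac{W_p(\nu,\mu)}{C}\le\Err:=\|b_K-b\|_{L^p(\nu)}+\|a_K-a\|_{L^p(\nu)}+\|m_1\|_{L^p(\nu)}+\nu(m_p)^{1/p},
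\]
where $C$ depends only on $p,\Lambda,c$ and $\kappa$.
\end{theorem}

The quantity $\Err$ is always finite. In fixed dimension, its last two terms are of order $\sqrt s$ when the jumps are of order $\sqrt s$. The truncations can be dropped. Indeed, let $\bar a_K$ be defined like $a_K$ without the restriction $\|y-x\|\le1$, and let $M_j(x)=s^{-1}\int\|y-x\|^jK(x,dy)$. Then $m_j\le M_{j+2}$ and $\|\bar a_K-a_K\|\le M_3$, so that
\begin{equation}\label{eq:untruncated}
W_p(\nu,\mu)\le C\left(\|b_K-b\|_{L^p(\nu)}+\|\bar a_K-a\|_{L^p(\nu)}+\|M_3\|_{L^p(\nu)}+\nu(M_{p+2})^{1/p}\right).
\end{equation}

\begin{remark}
To compare with \cite[Theorem 3]{Bonis}, take $p=2$ and $0<\tau\le1$. Let $A_4(x)=s^{-1}\int(y-x)^{\otimes4}K(x,dy)$. We have
\[
M_3\le2\sqrt\tau\operatorname{tr}\bar a_K+\frac{M_4}{\sqrt\tau},\qquad \nu(M_4)^{1/2}\le\sqrt\tau+\frac{\nu(M_4)}{\sqrt\tau},\qquad M_4\le d\|A_4\|.
\]
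Hence \eqref{eq:untruncated} gives, with a constant that now depends on $d$,
\[
W_2(\nu,\mu)\le C\left(\sqrt\tau+\|b_K-b\|_{L^2(\nu)}+\|\bar a_K-a\|_{L^2(\nu)}+\tau^{-1/2}\|A_4\|_{L^2(\nu)}\right).
\]
This is the bound of \cite{Bonis} without the term $\tau\|b\|_{L^2(\nu)}$, the logarithmic term and all the terms of order $k\ge5$.
\end{remark}

\subsection{Proof}\label{sec:proof}

We say that the coefficients are \emph{smooth} if $a$ and $b$ have bounded derivatives of all positive orders. We prove the following statement here, and deduce Theorem~\ref{thm:main} from it in Section~\ref{sec:approx}. Stopping the semigroup at a fixed time $T$ is a device taken from \cite{Bonis}.

\begin{proposition}\label{pro:core}
There is $\gamma_p\in(0,1]$, depending only on $p$, with the following property. Suppose the coefficients are smooth and satisfy Assumption~\ref{ass:mu}(i), that $\mu\in\mathcal P_p$ is invariant for $(P_t)$, and that Assumption~\ref{ass:nu} holds. If $W_p(\nu P_T,\mu)\le\gamma_pW_p(\nu,\mu)$ for some $T\ge4$, then $W_p(\nu,\mu)\le C(p,\Lambda,T)\,\Err$.
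\end{proposition}

Until the end of Section~\ref{sec:cz}, the coefficients are smooth and $C$ denotes constants depending only on $p,\Lambda,T$. The semigroup then preserves $C_b^\infty$, with bounds that are locally uniform in time, and $\partial_tP_tF=\Lm P_tF$ on this space \cite{Kunita}. We shall use three groups of basic facts.

First, the Hilbert--Schmidt Lipschitz constant of $\sigma$ depends only on $\Lambda$. Indeed, $\Sigma=a(x)^{1/2}-a(y)^{1/2}$ satisfies $a(x)-a(y)=a(x)^{1/2}\Sigma+\Sigma a(y)^{1/2}$, whence $\langle a(x)-a(y),\Sigma\rangle\ge2\Lambda^{-1/2}\|\Sigma\|^2$. Driving $X^x$ and $X^y$ by the same Brownian motion, we get from It\^o's formula and Gronwall's lemma
\begin{equation}\label{eq:sync}
\EE[\|X^x_t-X^y_t\|^p]^{1/p}\le C\|x-y\|,\qquad t\le T.
\end{equation}

Second, the commutator $\Com F=\nabla\Lm F-\Lm\nabla F$ has components $\langle\partial_ia,\nabla^2F\rangle+\partial_ib\cdot\nabla F$. The differentials of $a$ and $b$ have operator norm at most $\Lambda$, and so do their adjoints. Thus
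\begin{equation}\label{eq:com}
\|\Com F\|\le\Lambda\left(\|\nabla F\|+\|\nabla^2F\|\right).
\end{equation}

Third, let $\ell=(1+\min(q,2))/2$, so that $1<\ell<\min(q,2)$, and set
\[
N_tF=\left(P_t\|F\|^\ell\right)^{1/\ell},\qquad F^*=\sup_{\tau>0}\left(\frac1\tau\int_0^\tau P_t\|F\|^\ell\,dt\right)^{1/\ell}.
\]
The maps $N_t$ are sublinear, do not increase the norm of $L^q(\mu)$, and satisfy $N_tN_{t'}=N_{t+t'}$ and $\|P_tF\|\le N_tF$. For every non-increasing $\omega\ge0$,
\begin{equation}\label{eq:max}
\|F^*\|_{L^q(\mu)}\le C\|F\|_{L^q(\mu)},\qquad\int_0^1\omega(t)N_tF\,dt\le F^*\int_0^1\omega(t)\,dt.
\end{equation}
The first inequality is the maximal ergodic theorem in $L^{q/\ell}(\mu)$ \cite[Section VIII.7]{DS}, which requires no symmetry. The second follows from Jensen's inequality when $\omega=1_{[0,\tau]}$, and in general by superposition.

\subsubsection{Reduction to a single test function}

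The next lemma uses Hopf--Lax interpolation, as in \cite{BGL,Kuwada}, and is related to the comparison of Wasserstein distances with dual Sobolev norms \cite{Peyre}. The additional point is that the majorant $r$ is Lipschitz, so that it controls $\nabla f$ under every measure close to $\mu$ in $W_p$.

\begin{lemma}\label{lem:test}
Let $\nu,\mu\in\mathcal P_p$ with $w=W_p(\nu,\mu)>0$. There are $f\in C_b^\infty(E,\RR)$ and a $1$-Lipschitz function $r\ge0$ such that
\[
\nu(f)-\mu(f)\ge c_pw^p,\qquad\|\nabla f\|\le r^{p-1},\qquad\|r\|_{L^p(\mu)}\le3w,
\]
where $c_p>0$ depends only on $p$.
\end{lemma}

\begin{proof}
For a bounded Lipschitz function $\phi$, let
\[
Q_t\phi(x)=\inf_z\left\{\phi(z)+\frac{\|x-z\|^p}{p\,t^{p-1}}\right\}.
\]
The operators $Q_t$ form a semigroup. The function $Q_t\phi(x)$ is bounded, Lipschitz in $(t,x)$ and non-increasing in $t$, and $\partial_tQ_t\phi=-\|\nabla Q_t\phi\|^q/q$ almost everywhere \cite[Section 3.3]{Evans}. By Kantorovich duality \cite[Theorem 5.10]{Villani}, $w^p/p$ is the supremum of $\nu(Q_1\phi)-\mu(\phi)$ over such $\phi$. Choose $\phi$ for which this difference is at least $w^p/(2p)$, and set
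\[
f_0=3\int_{1/3}^{2/3}Q_t\phi\,dt.
\]
Since $Q_1\phi\le f_0\le\phi$, we have $\nu(f_0)-\mu(f_0)\ge w^p/(2p)$. By Jensen's inequality, almost everywhere,
\[
\|\nabla f_0\|^q\le3\int_{1/3}^{2/3}\|\nabla Q_t\phi\|^q\,dt=3q\,(Q_{1/3}\phi-Q_{2/3}\phi).
\]
Let $\Theta(x,z)=\phi(z)-Q_1\phi(x)+\|x-z\|^p/p\ge0$. The definition of $Q_{1/3}$ and the identity $Q_1=Q_{1/3}Q_{2/3}$ give, for all $x,y,z$,
\[
Q_{1/3}\phi(y)-Q_{2/3}\phi(y)\le\Theta(x,z)+\frac{3^{p-1}}p\left(\|y-z\|^p+\|y-x\|^p\right).
\]
Therefore $\|\nabla f_0\|\le C_pr_0^{p-1}$ almost everywhere, where
\[
r_0(y)=\inf_{x,z}\left\{\Theta(x,z)^{1/p}+\|x-z\|+\|y-z\|\right\}
\]
is $1$-Lipschitz. If $(X,Z)$ is an optimal coupling of $\nu$ and $\mu$, then $\EE\,\Theta(X,Z)\le w^p$ and $r_0(Z)\le\Theta(X,Z)^{1/p}+\|X-Z\|$. Hence $\|r_0\|_{L^p(\mu)}\le2w$.

Take $r=r_0+w$, and let $f$ be the convolution of $f_0/C_p$ with a smooth probability density supported in a centred ball of radius $\epsilon\le w$. For $\epsilon$ small enough, the conclusion holds with $c_p=1/(4pC_p)$.
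\end{proof}

We may assume $w=W_p(\nu,\mu)>0$. Fix $f$ and $r$ as in the lemma and let $\gamma_p=\min(1,4^{-p}c_p)$. We have $|f(x)-f(z)|\le\|x-z\|(r(z)+\|x-z\|)^{p-1}$. H\"older's inequality under an optimal coupling of $\nu P_T$ and $\mu$ then gives $|\nu(P_Tf)-\mu(f)|\le\gamma_pw(4w)^{p-1}$. Thus
\begin{equation}\label{eq:lower}
\nu(f)-\nu(P_Tf)\ge\frac{c_p}2\,w^p .
\end{equation}

\subsubsection{Stein's equation}

Let
\[
u=\int_0^TP_tf\,dt,\qquad v=\nabla u,\qquad g=\nabla f-\nabla P_Tf+\Com u .
\]
These functions belong to $C_b^\infty$, and they satisfy $\Lm u=P_Tf-f$ and $\Lm v=-g$. By Dynkin's formula,
\begin{equation}\label{eq:dynkin}
v=P_1v+\int_0^1P_tg\,dt .
\end{equation}
Define
\[
R=\left(r^p+P_Tr^p+\int_0^Tt^{-1/2}P_tr^p\,dt\right)^{1/p}.
\]
By \eqref{eq:sync} and Minkowski's inequality, $R$ is $C$-Lipschitz. By invariance of $\mu$, $\|R\|_{L^p(\mu)}\le Cw$. Since $N_t\nabla f\le(P_tr^p)^{1/q}$, estimate \eqref{eq:R2} of Proposition~\ref{pro:point} below, \eqref{eq:com} and H\"older's inequality in $t$ give
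\begin{equation}\label{eq:factors}
\|v\|+\|\nabla v\|+\|g\|\le CR^{p-1}.
\end{equation}
Put $n_t=N_t(R^{p-1})$. We have $R(X_t^y)\le R(X^z_t)+C\|X_t^y-X_t^z\|$ and $\ell(p-1)\le p$. So \eqref{eq:sync} and \eqref{eq:factors} yield
\begin{equation}\label{eq:move}
\left(N_tv+N_t\nabla v+N_tg\right)(y)\le C\left(n_t(z)+\|y-z\|^{p-1}\right),\qquad y,z\in E,\quad 0\le t\le1 .
\end{equation}
Finally, let
\[
Sg=\sup_{0<\tau\le1}\left\|\int_\tau^1\nabla^2P_tg\,dt\right\|,\qquad G=n_0+n_1+(R^{p-1})^*+Sg .
\]
By \eqref{eq:max}, \eqref{eq:factors} and Proposition~\ref{pro:cz} below,
\begin{equation}\label{eq:G}
\|G\|_{L^q(\mu)}\le Cw^{p-1}.
\end{equation}

\subsubsection{Generator comparison}

Let $J_x$ be $1/s$ times the law of $y-x$ under $K(x,dy)$, and let $\Ln u(x)=\int(u(x+\delta)-u(x))\,J_x(d\delta)$. As $u$ is bounded and $\nu$ is invariant, $\nu(\Ln u)=0$. Hence \eqref{eq:lower} becomes
\begin{equation}\label{eq:compare}
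\frac{c_p}2\,w^p\le\int(\Ln-\Lm)u\,d\nu .
\end{equation}
The integral is taken under $\nu$, whereas \eqref{eq:G} holds under $\mu$. We therefore bound the integrand at $x$ by the value of $G$ at a second point $z$.

\begin{lemma}\label{lem:compare}
Let $e=\|b_K-b\|+\|a_K-a\|+m_1$. For $\nu$-almost every $x$ and every $z$, with $D=\|x-z\|$ and $\bar G=G(z)+D^{p-1}$,
\[
|(\Ln-\Lm)u(x)|\le C\bar G\left(e(x)+\sqrt{Dm_1(x)}\right)+Cm_p(x).
\]
\end{lemma}

\begin{proof}
For a smooth vector field $V$, set
\begin{align*}
\Delta_\delta V&=\int_0^1\big\langle\delta,\,V(x+\theta\delta)-V(x)-\theta(\delta\cdot\nabla)V(x)\big\rangle\,d\theta\\
&=\int_0^1\frac{(1-\theta)^2}2\left\langle\delta^{\otimes3},\nabla^2V(x+\theta\delta)\right\rangle d\theta .
\end{align*}
Then $\Delta_\delta v$ is the remainder in the second-order Taylor expansion of $u$ at $x$, and
\begin{align*}
(\Ln-\Lm)u(x)={}&\langle b_K-b,v\rangle(x)+\langle a_K-a,\nabla v\rangle(x)\\
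&+\int_{\|\delta\|>1}\big(u(x+\delta)-u(x)-\langle\delta,v(x)\rangle\big)J_x(d\delta)+\int_{\|\delta\|\le1}\Delta_\delta v\,J_x(d\delta).
\end{align*}
By \eqref{eq:move} with $t=0$, we have $\|v(x)\|+\|\nabla v(x)\|\le C\bar G$, and the integrand of the third term is at most $C(\bar G\|\delta\|+\|\delta\|^p)$ in absolute value. The first three terms are thus bounded by $C\bar Ge(x)+Cm_p(x)$. For the last one, we fix $\delta$ with $0<h=\|\delta\|\le1$ and insert \eqref{eq:dynkin}.

\emph{Step 1: freezing the derivative at $x$.} Let $A_t=n_t(z)+D^{p-1}+h^{p-1}$. By \eqref{eq:move}, $N_tv+N_tg\le CA_t$ on $[x,x+\delta]$. Estimate \eqref{eq:R1} and the two expressions of $\Delta_\delta$ give
\[
|\Delta_\delta P_1v|\le Ch^3A_1,\qquad|\Delta_\delta P_tg|\le Ch^2t^{-1/2}A_t ,
\]
while \eqref{eq:R4} gives
\[
\left|\Delta_\delta P_tg-\tfrac16\langle\delta^{\otimes3},\nabla^2P_tg(x)\rangle\right|\le Ch^3\left(t^{-1/2}+ht^{-3/2}\right)A_t .
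\]
We use the first bound on $\Delta_\delta P_tg$ for $t<h^2$ and the second for $t\ge h^2$. In both ranges the right-hand side is at most $Ch^3\omega_h(t)A_t$, where
\[
\omega_h(t)=t^{-1/2}+\min\left(h^{-1}t^{-1/2},ht^{-3/2}\right)
\]
is decreasing and $\int_0^1\omega_h\le6$. By \eqref{eq:max},
\begin{equation}\label{eq:step1}
\left|\Delta_\delta v-\frac16\int_{h^2}^1\langle\delta^{\otimes3},\nabla^2P_tg(x)\rangle\,dt\right|\le C\left(\bar Gh^3+h^{p+2}\right).
\end{equation}

\emph{Step 2: times larger than $D^2$.} Let $\tau_0=\min(D^2,1)$ and $\tau=\max(h^2,\tau_0)$. If $0<D^2\le t\le1$, then \eqref{eq:R4} and \eqref{eq:move} show that
\[
\|\nabla^2P_tg(x)-\nabla^2P_tg(z)\|\le C\omega_D(t)\left(n_t(z)+D^{p-1}\right).
\]
Using \eqref{eq:max} again, we obtain
\begin{equation}\label{eq:step2}
\left\|\int_\tau^1\nabla^2P_tg(x)\,dt\right\|\le Sg(z)+C\bar G\le C\bar G .
\end{equation}
This is also true, trivially, when $D=0$ or $D\ge1$.

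\emph{Step 3: times between $h^2$ and $D^2$.} Here we integrate in $\delta$ first. For $t\le1$, let $Y_t=\int_{\|\delta\|^2\le t}\delta^{\otimes3}J_x(d\delta)$. By \eqref{eq:step1} and \eqref{eq:step2},
\[
\left|\int_{\|\delta\|\le1}\Delta_\delta v\,J_x(d\delta)\right|\le C\bar Gm_1(x)+Cm_p(x)+\int_0^{\tau_0}\|Y_t\|\,\|\nabla^2P_tg(x)\|\,dt .
\]
Let $\Xi$ be a tensor of order $3$ and norm $1$, and let $\Xi\delta$ be the matrix obtained by contracting its last index with $\delta$. By the Cauchy--Schwarz inequality,
\[
\langle Y_t,\Xi\rangle^2\le\int_{\|\delta\|^2\le t}\|\delta\|^4J_x(d\delta)\int_{\|\delta\|\le1}\|\Xi\delta\|^2J_x(d\delta)\le2\sqrt t\,m_1(x)\|a_K(x)\|_{\rm op}.
\]
Moreover $\|a_K\|_{\rm op}\le\Lambda+e$. By \eqref{eq:R1}, \eqref{eq:move} and \eqref{eq:max}, the remaining integral is thus at most
\[
C\sqrt{m_1(x)(\Lambda+e(x))}\int_0^{\tau_0}t^{-3/4}\left(n_t(z)+D^{p-1}\right)dt\le C\bar G\sqrt{m_1(x)(\Lambda+e(x))\min(D,1)} .
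\]
Since $m_1\le e$, this is at most $C\bar G\big(\sqrt{Dm_1(x)}+e(x)\big)$.
\end{proof}

We apply the lemma to an optimal coupling $(X,Z)$ of $\nu$ and $\mu$. By \eqref{eq:G}, the variable $\bar G$ has $L^q$ norm at most $Cw^{p-1}$. By the Cauchy--Schwarz inequality, $\sqrt{Dm_1(X)}$ has $L^p$ norm at most $\sqrt{w\Err}$. Hence \eqref{eq:compare} and H\"older's inequality give, after division by $w^p$,
\[
\frac{c_p}2\le C\left(\frac{\Err}w+\Big(\frac{\Err}w\Big)^{1/2}+\Big(\frac{\Err}w\Big)^p\right).
\]
So $\Err/w$ is bounded below by a positive constant depending only on $p,\Lambda,T$. This proves Proposition~\ref{pro:core}.

\section{Regularization properties of non-reversible diffusion semigroups}\label{sec:reg}

This section supplies the estimates used above. Smoothness of the coefficients serves only to justify the computations. The constants depend neither on derivatives of order two or more, nor on $d$, nor on $H$.

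\begin{proposition}\label{pro:point}
For $F\in C_b^\infty(E,H)$, $0<t\le T$ and $x,\delta\in\RR^d$,
\begin{align}
\sqrt t\,\|\nabla P_tF\|+t\,\|\nabla^2P_tF\|&\le CN_tF,\label{eq:R1}\\
\|\nabla P_tF\|+\sqrt t\,\|\nabla^2P_tF\|&\le CN_t\nabla F,\label{eq:R2}\\
\|\nabla^2P_tF-P_t\nabla^2F\|&\le C\left(N_t\nabla F+\sqrt t\,N_t\nabla^2F\right),\label{eq:R3}\\
\|\nabla^2P_tF(x+\delta)-\nabla^2P_tF(x)\|&\le C\left(t^{-1/2}+\|\delta\|t^{-3/2}\right)\sup_{0\le\theta\le1}N_tF(x+\theta\delta).\label{eq:R4}
\end{align}
\end{proposition}

The bound of order $1/t$ on $\nabla^2P_t$ is not integrable at $0$, and this is the origin of the usual logarithm. The next result shows that the contributions of different times partly cancel in $L^q(\mu)$.

\begin{proposition}\label{pro:cz}
For $g\in C_b^\infty(E,H)$,
\[
\left\|\sup_{0<\tau\le1}\Big\|\int_\tau^1\nabla^2P_tg\,dt\Big\|\right\|_{L^q(\mu)}\le C\|g\|_{L^q(\mu)}.
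\]
\end{proposition}

For symmetric semigroups, dimension-free inequalities of this kind go back to Meyer \cite{Meyer} and Bakry \cite{Bakry}, from whom we borrow the use of martingale square functions. In place of symmetry, we transfer two inequalities on the real line to the paths of the stationary diffusion, following Calder\'on's principle \cite{Calderon}. Step 3 of the proof is an analogue of Krylov's parabolic Littlewood--Paley inequality \cite{Krylov}.

\subsection{Proof of Proposition~\ref{pro:point}}

We start with Bernstein's method, in the form used in \cite{BL}. Let $U=P_tF$, $V=(U,\alpha\sqrt t\,\nabla U)$ and $\Phi=\epsilon+\|V\|^2$, where $\alpha,\epsilon>0$. Write $\Gamma(V)=\sum_i\langle a\nabla V_i,\nabla V_i\rangle$. Since $\Gamma(\Phi)\le4\Phi\,\Gamma(V)$ and $\ell<2$, the chain rule gives
\[
(\Lm-\partial_t)\Phi^{\ell/2}\ge\ell\,\Phi^{\ell/2-1}\Big[(\ell-1)\Gamma(V)+\langle V,(\Lm-\partial_t)V\rangle\Big].
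\]
We have $(\Lm-\partial_t)U=0$ and $(\Lm-\partial_t)\nabla U=-\Com U$. With $\lambda=(\ell-1)/\Lambda$, the bracket is therefore at least
\[
\lambda\|\nabla U\|^2+\lambda\alpha^2t\|\nabla^2U\|^2-\frac{\alpha^2}2\|\nabla U\|^2-\alpha^2t\langle\nabla U,\Com U\rangle .
\]
By \eqref{eq:com} and Young's inequality, this is at least
\[
\left(\lambda-\alpha^2\Big(\frac12+T\Lambda+\frac{T\Lambda^2}{4\lambda}\Big)\right)\|\nabla U\|^2,
\]
which is non-negative for a suitable $\alpha=\alpha(p,\Lambda,T)$. Thus $\theta\mapsto\Phi^{\ell/2}(t-\theta,X^x_\theta)$ is a bounded submartingale on $[0,t]$. Comparing its expectations at $0$ and $t$ and letting $\epsilon\to0$, we obtain
\begin{equation}\label{eq:grad}
\|\nabla P_tF\|\le Ct^{-1/2}N_tF .
\end{equation}

Next, Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
\nabla P_tF=P_t\nabla F+\int_0^tP_{t-\theta}\Com P_\theta F\,d\theta .
\end{equation}
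Let $h_t=\|\nabla P_tF\|+\|\nabla^2P_tF\|$. From \eqref{eq:duhamel} and its gradient, together with \eqref{eq:grad} and \eqref{eq:com},
\[
h_t\le Ct^{-1/2}N_t\nabla F+C\int_0^t(t-\theta)^{-1/2}N_{t-\theta}h_\theta\,d\theta .
\]
Fix $x$ and $t_0\le T$. Set $A=N_{t_0}\nabla F(x)$ and $\psi(t)=N_{t_0-t}h_t(x)$, which is bounded on $[0,t_0]$. Applying $N_{t_0-t}$ to the last inequality gives
\[
\psi(t)\le CAt^{-1/2}+C\int_0^t(t-\theta)^{-1/2}\psi(\theta)\,d\theta .
\]
Inserting this inequality into itself yields $\psi(t)\le CAt^{-1/2}+C\int_0^t\psi$. By Gronwall's lemma, $\psi(t_0)\le CAt_0^{-1/2}$, that is,
\begin{equation}\label{eq:h}
h_t\le Ct^{-1/2}N_t\nabla F .
\end{equation}
It follows from \eqref{eq:duhamel} that
\begin{equation}\label{eq:first}
\|\nabla P_tF-P_t\nabla F\|\le C\sqrt t\,N_t\nabla F .
\end{equation}
These two bounds prove \eqref{eq:R2}. Writing $P_t=P_{t/2}P_{t/2}$ and combining \eqref{eq:R2} with \eqref{eq:grad} proves \eqref{eq:R1}.

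Differentiating \eqref{eq:duhamel} and using \eqref{eq:grad} and \eqref{eq:h}, we get
\[
\|\nabla^2P_tF-\nabla P_t\nabla F\|\le CN_t\nabla F\int_0^t(t-\theta)^{-1/2}\theta^{-1/2}d\theta\le CN_t\nabla F .
\]
Adding \eqref{eq:first}, applied to $\nabla F$, gives \eqref{eq:R3}.

Finally, let $\Psi=P_{t/2}\nabla^2P_{t/2}F$. By \eqref{eq:R3} applied to $P_{t/2}F$ and by \eqref{eq:R1}, we have $\|\nabla^2P_tF-\Psi\|\le Ct^{-1/2}N_tF$. By \eqref{eq:R1} used twice, $\|\nabla\Psi\|\le Ct^{-3/2}N_tF$. Integrating $\nabla\Psi$ along the segment gives \eqref{eq:R4}.

\subsection{Proof of Proposition~\ref{pro:cz}}\label{sec:cz}

The function $\alpha\mapsto\int_1^2(1+\alpha+\beta)^{-1}d\beta$ is not constant, so we can fix $k\in C_c^\infty((0,1))$ with
\[
\int_0^1k(\alpha)\,d\alpha=0,\qquad\int_0^1\!\int_1^2\frac{k(\alpha)}{1+\alpha+\beta}\,d\beta\,d\alpha=1 .
\]
We use three classical inequalities, whose constants depend only on $q$.
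\begin{itemize}
\item \emph{Littlewood--Paley.} For functions $\phi_t$ on $\RR$ with values in a Hilbert space,
\begin{equation}\label{eq:LP}
\left\|\int_0^1\!\int_0^1k(\alpha)\phi_t(\cdot+\alpha t)\,d\alpha\,dt\right\|_{L^q(\RR)}\le C\left\|\Big(\int_0^1t\|\phi_t\|^2dt\Big)^{1/2}\right\|_{L^q(\RR)}.
\end{equation}
This is the dual form of the $L^p(\RR)$ bound for the square function $(\int_0^\infty\|k_t*\phi\|^2dt/t)^{1/2}$, where $k_t=t^{-1}k(\cdot/t)$ has mean zero \cite[Chapter I]{Stein}.
\item \emph{Fefferman--Stein} \cite{FS}. The uncentred Hardy--Littlewood maximal operator $\mathcal M$ on $\RR$ is bounded on $L^{q/\ell}(\RR;L^{2/\ell}([0,1]))$. We only apply this to continuous families, for which it follows from the discrete version by Riemann sums.
\item \emph{Burkholder} \cite{Burkholder}. A continuous martingale $M$ with values in a Hilbert space satisfies $\EE\,[M]_1^{q/2}\le C\,\EE\|M_1\|^q$, where $[M]$ is its quadratic variation.
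\end{itemize}
Let $(Z_\theta)_{\theta\ge0}$ be the diffusion started from $\mu$, and let $V=\int_0^1P_tg\,dt$. Steps 1 to 3 prove that
\begin{equation}\label{eq:CZ}
\|\nabla^2V\|_{L^q(\mu)}\le C\|g\|_{L^q(\mu)}.
\end{equation}

\emph{Step 1: a reproducing formula.} We write $\simeq$ for equality up to a function whose norm in $L^q(\mu)$ is at most $C\|g\|_{L^q(\mu)}$. Let $\alpha\in(0,1)$, $\beta\in[1,2]$ and $\lambda=1+\alpha+\beta\le4$. By a change of variable and \eqref{eq:R1},
\[
\int_0^1\nabla^2P_{\lambda t}g\,dt=\frac1\lambda\int_0^\lambda\nabla^2P_tg\,dt\simeq\frac1\lambda\nabla^2V .
\]
By \eqref{eq:R3} applied to $P_{(1+\beta)t}g$, and by \eqref{eq:R1},
\[
\|\nabla^2P_{\lambda t}g-P_{\alpha t}\nabla^2P_{(1+\beta)t}g\|\le Ct^{-1/2}N_{\lambda t}g .
\]
Integrating against $k(\alpha)\,d\alpha\,d\beta$, we find
\[
\nabla^2V\simeq I:=\int_0^1\!\int_0^1k(\alpha)P_{\alpha t}F_t\,d\alpha\,dt,\qquad\text{where }F_t=\int_1^2\nabla^2P_{(1+\beta)t}g\,d\beta .
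\]

\emph{Step 2: reduction to a square function.} Let $\phi_t(\theta)=F_t(Z_\theta)$ for $\theta\in[0,2]$, and $\phi_t=0$ elsewhere. For $\theta\in[0,1]$, the Markov property gives
\[
I(Z_\theta)=\EE\left[\int_0^1\!\int_0^1k(\alpha)\phi_t(\theta+\alpha t)\,d\alpha\,dt\ \Big|\ Z_\theta\right].
\]
We apply Jensen's inequality, integrate over $\theta\in[0,1]$, and use \eqref{eq:LP} on each path. As every $Z_\theta$ has law $\mu$,
\begin{equation}\label{eq:square}
\|I\|^q_{L^q(\mu)}\le C\int\Big(\int_0^1t\|F_t\|^2dt\Big)^{q/2}d\mu .
\end{equation}

\emph{Step 3: the square function.} Let $\chi_t=\|\nabla P_tg\|^\ell$. By \eqref{eq:R2} applied to $P_tg$ at time $\beta t$, and by Jensen's inequality,
\[
t\|F_t\|^2\le C\Big(\int_1^2P_{\beta t}\chi_t\,d\beta\Big)^{2/\ell}.
\]
Let $\xi_t(\theta)=\chi_t(Z_{\theta-t})$ for $\theta\in[1,5]$, and $\xi_t=0$ elsewhere. For $\theta\in[1,2]$ and $0<t\le1$,
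\[
\int_1^2P_{\beta t}\chi_t(Z_\theta)\,d\beta=\EE\left[\int_1^2\xi_t\big(\theta+(1+\beta)t\big)\,d\beta\ \Big|\ Z_\theta\right]\le3\,\EE\left[\mathcal M\xi_t(\theta)\mid Z_\theta\right].
\]
The power $q/\ell$ of the norm of $L^{2/\ell}([0,1])$ is convex. So Jensen's inequality, followed by the Fefferman--Stein inequality on each path, bounds the right-hand side of \eqref{eq:square} by
\[
C\,\EE\int_1^2\Big(\int_0^1(\mathcal M\xi_t(\theta))^{2/\ell}dt\Big)^{q/2}d\theta\le C\,\EE\int_1^5\Big(\int_0^1\xi_t(\theta)^{2/\ell}dt\Big)^{q/2}d\theta .
\]
By stationarity, the last expectation equals
\[
4\,\EE\Big(\int_0^1\|\nabla P_tg(Z_{1-t})\|^2dt\Big)^{q/2}.
\]
The martingale $M_\theta=P_{1-\theta}g(Z_\theta)$ ends at $g(Z_1)$, and $[M]_1\ge2\Lambda^{-1}\int_0^1\|\nabla P_tg(Z_{1-t})\|^2dt$. Burkholder's inequality now gives \eqref{eq:CZ}.

\emph{Step 4: the supremum.} We argue as in Cotlar's inequality. For $0<\tau\le1$ and $\theta\in[\tau,2\tau]$,
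\[
\int_\tau^1\nabla^2P_tg\,dt=\nabla^2P_\theta V+\int_\tau^\theta\nabla^2P_tg\,dt-\int_1^{1+\theta}\nabla^2P_tg\,dt .
\]
By \eqref{eq:R1}, the last two terms have norm at most $Cg^*$. By \eqref{eq:R3}, the first has norm at most $C(N_\theta\nabla V+N_\theta\nabla^2V)$. Averaging over $\theta\in[\tau,2\tau]$ gives
\[
\Big\|\int_\tau^1\nabla^2P_tg\,dt\Big\|\le C\left(g^*+(\nabla V)^*+(\nabla^2V)^*\right).
\]
We have $\|\nabla V\|_{L^q(\mu)}\le C\|g\|_{L^q(\mu)}$ by \eqref{eq:R1}. The proposition follows from \eqref{eq:CZ} and \eqref{eq:max}.

\subsection{Proof of Proposition~\ref{pro:ergodic}}

On $\RR^d$, It\^o's formula for $\|X^x_t-X^y_t\|^{\max(2,p)}$ gives \eqref{eq:sync} for all $t$, with $e^{-\kappa t}$ in place of $C$. The commuting maps $\eta\mapsto\eta P_t$ are then strict contractions of the complete space $(\mathcal P_p,W_p)$, and $\mu$ is their common fixed point.

On $\TT^d$, we let constants depend on $d$. The generator can be written in divergence form with a bounded drift. By Aronson's estimates \cite{Aronson}, the transition density at time $1$ lies between $1/C$ and $C$. Doeblin's argument gives an invariant measure $\mu$, whose density obeys the same bounds, and exponential decay of the oscillation of $P_tf$. By \eqref{eq:grad}, $\operatorname{Lip}(P_1F)\le C\operatorname{osc}F$. This inequality extends to continuous $F$ by density, and to Lipschitz coefficients by \eqref{eq:stability} below. Using also the Poincar\'e inequality in $L^1(\TT^d)$, we get for $t\ge2$
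\[
\operatorname{Lip}(P_tf)\le C\operatorname{osc}(P_{t-1}f)\le Ce^{-\kappa t}\operatorname{osc}(P_1f)\le Ce^{-\kappa t}\mu(\|\nabla f\|).
\]
Let $w=W_p(\eta P_t,\mu)$, which we may assume positive, and let $f$ be given by Lemma~\ref{lem:test} for $\eta P_t$ and $\mu$. Then
\[
c_pw^p\le\eta(P_tf)-\mu(P_tf)\le Ce^{-\kappa t}w^{p-1}W_p(\eta,\mu).
\]
This is (ii) for $t\ge2$. For $t\le2$, it follows from \eqref{eq:sync}.

\section{Invariant measure of Euler schemes with heavy-tailed noise}\label{sec:euler}

\subsection{Context and statement}

Let $E=\RR^d$ and let $K(x,\cdot)$ be the law of
\[
x+sb(x)+\sqrt{2s}\,\xi_x,
\]
where $\xi_x$ is centred with covariance $a(x)$. Recursions of this form model stochastic gradient algorithms \cite{CBJ}. Apart from its covariance, the law of $\xi_x$ is only required to be measurable in $x$. In particular, it may be discrete, and the chain need not be contracting.

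\begin{proposition}\label{pro:euler}
Let Assumption~\ref{ass:mu} hold, and let $\beta>2$ with $p\le\beta\le p+2$. Suppose there is $A>0$ such that $\langle b(x),x\rangle\le A-\|x\|^2/A$ and $\EE\|\xi_x\|^\beta\le A$ for all $x$. Then there are $C,s_0>0$ such that, for $s\le s_0$, every invariant probability measure $\nu$ of $K$ satisfies
\[
W_p(\nu,\mu)\le Cs^{(\beta-2)/(2p)}.
\]
In particular, $W_p(\nu,\mu)\le C\sqrt s$ when $\beta=p+2$.
\end{proposition}

The rate $\sqrt s$ cannot be improved. Take $d=1$, $a=1$, $b(x)=-x$ and a bounded noise $\xi$, independent of $x$, with $\EE\xi^3\ne0$. Then $\nu$ is the law of $\sqrt{2s}\sum_{j\ge0}(1-s)^j\xi_j$, where the $\xi_j$ are independent copies of $\xi$. Each of its moments is bounded in $s$, and its third moment is of exact order $\sqrt s$. Since $\mu$ is the standard Gaussian measure, H\"older's inequality gives $W_p(\nu,\mu)\ge\sqrt s/C$.

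\begin{remark}
The theorem also covers the random walk on the $k$-nearest neighbour graph of $n$ random points of $\TT^d$ considered in \cite{Bonis}. There $s$ is of order $(k/n)^{2/d}$. By the concentration estimates of \cite[Section 5.2]{Bonis}, with probability at least $1-C/n$, all jumps are at most $C\sqrt s$ and the errors on both coefficients are at most
\[
C\left(\sqrt{\frac{\log n}k}\Big(\frac nk\Big)^{1/d}+\Big(\frac kn\Big)^{1/d}\right).
\]
By \eqref{eq:untruncated} and Proposition~\ref{pro:ergodic}, this rate, stated there for $W_2$, holds for every $W_p$ with $p<\infty$.
\end{remark}

\subsection{Proof}

Here constants may depend on everything except $s$ and $\nu$, and $s$ is small.

We first bound the tail of $\nu$. Let $\varrho=s^{-1/2}$, $D(x)=(\|x\|-\varrho)_+$ and $\lambda=1/(4A)$. Since $b$ grows at most linearly, $\|x+sb(x)\|^2\le(1-s/A)\|x\|^2+Cs$. Thus $\|x+sb(x)\|$ is at most $\varrho$ if $\|x\|\le\varrho/2$, and at most $(1-\lambda s)\|x\|$ otherwise. In both cases,
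\[
D':=D(x+sb(x))\le\left((1-\lambda s)D(x)-\lambda\sqrt s\right)_+ .
\]
Let $y$ be the difference between $x+sb(x)$ and its projection on the centred ball of radius $\varrho$, so that $\|y\|=D'$. A second-order expansion of $\|\cdot\|^\beta$ and Young's inequality give
\begin{align*}
KD^\beta(x)\le\EE\|y+\sqrt{2s}\,\xi_x\|^\beta&\le D'^\beta+CsD'^{\beta-2}+Cs^{\beta/2}\\
&\le D'^{\beta-1}\left(D'+\lambda\sqrt s\right)+Cs^{\beta/2}\le(1-\lambda s)D(x)^\beta+Cs^{\beta/2}.
\end{align*}
By iteration and invariance, $\nu(\min(D^\beta,n))\le\nu(\min((1-\lambda s)^jD^\beta+Cs^{\beta/2-1},n))$ for all $j,n$. Letting $j\to\infty$ and then $n\to\infty$ gives $\nu(D^\beta)\le Cs^{\beta/2-1}$. Hence $\nu\in\mathcal P_p$ and
\begin{equation}\label{eq:tail}
\int_{\|x\|>2\varrho}\|x\|^\beta\,d\nu(x)\le Cs^{\beta/2-1}.
\end{equation}

Now let $\delta=sb(x)+\sqrt{2s}\,\xi_x$. We have $b_K=b$, $m_p(x)\le s^{-1}\EE\|\delta\|^\beta$ and
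\[
a_K(x)-a(x)=\frac s2\,b(x)^{\otimes2}-\frac1{2s}\EE\left[\delta^{\otimes2}1_{\|\delta\|>1}\right].
\]
If $\|x\|\le2\varrho$, then $s\|b(x)\|\le C\sqrt s$ and $\EE\|\delta\|^\beta\le Cs^{\beta/2}$. Therefore, at such points,
\[
\|a_K-a\|\le C\sqrt s\,(1+\|x\|)+Cs^{\beta/2-1},\qquad m_1\le Cs^{\min(3,\beta)/2-1},\qquad m_p\le Cs^{\beta/2-1}.
\]
If $\|x\|>2\varrho$, then $\EE\|\delta\|^\beta\le C(s\|x\|)^\beta$. Since $\|a_K\|+m_1\le2s^{-1}\EE\|\delta\|$, we get $\|a_K-a\|^p+m_1^p+m_p\le C\|x\|^\beta$ there. Together with \eqref{eq:tail}, these bounds give
\[
\Err\le Cs^{(\beta-2)/(2p)}+C\sqrt s\,\nu(\|\cdot\|^p)^{1/p}\le Cs^{(\beta-2)/(2p)}+C\sqrt s\,W_p(\nu,\mu).
\]
We apply Theorem~\ref{thm:main} and absorb the last term into the left-hand side.

\section{Sharpness and the role of regularity}\label{sec:sharp}

\paragraph{The bound is attained.}
On $\TT^1$, take $a=1$ and $b=0$, so that $\mu$ is uniform. Consider any finite cyclically ordered set of points $x_i$ with gaps $h_i=x_{i+1}-x_i<1/2$. Give $x_i$ the mass $\nu_i=(h_{i-1}+h_i)/2$. For small $s$, let $K$ move from $x_i$ to $x_{i+1}$ with probability $s/(\nu_ih_i)$, move to $x_{i-1}$ with probability $s/(\nu_ih_{i-1})$, and stay at $x_i$ otherwise. Then $\nu$ is reversible for $K$, and $b_K=0$, $a_K=1$ on its support. Moreover $m_1(x_i)\le2\max(h_{i-1},h_i)$ and $\nu(m_p)=2\sum_ih_i^{p+1}$, so that $\Err^p\le C_p\sum_ih_i^{p+1}$. On the other hand,
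\[
W_p(\nu,\mu)^p\ge\int_{\TT^1}\min_i|z-x_i|^p\,dz=\frac1{2^p(p+1)}\sum_ih_i^{p+1}.
\]
The two sides of Theorem~\ref{thm:main} are thus comparable for every $p$ and every such grid, however irregular.

\paragraph{H\"older coefficients do not suffice.}
Keep this chain, with $x_i=ih$ and $h=1/n$. For $0<\alpha<1$, change the drift to $b(x)=h^\alpha\sin(2\pi x)\sin^2(\pi x/h)$. Its $\alpha$-H\"older norm is bounded in $n$ and it vanishes on the grid, so $\Err\le C_ph$. The density of $\mu$ is proportional to $\exp\int_0^xb$, and
\[
\int_0^xb=h^\alpha\left(\frac{1-\cos2\pi x}{4\pi}+O(h)\right).
\]
The mean of $\cos2\pi x$ is therefore $-h^\alpha/(8\pi)+o(h^\alpha)$ under $\mu$, and $0$ under $\nu$. Hence $W_p(\nu,\mu)/\Err\to\infty$. By Theorem~\ref{thm:main} and Proposition~\ref{pro:ergodic}, this ratio stays bounded when the Lipschitz norm of the drift does.

\paragraph{A curvature condition does not suffice.}
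Let $n$ be even and $h=2/\sqrt n$. On $\RR$, set
\[
\Phi(x)=x-1+\frac{h^2}{4\pi^2}\Big(1-\cos\frac{2\pi x}h\Big),\qquad a=\frac1{\Phi'^2},\qquad b=-\frac{\Phi}{\Phi'}-\frac{\Phi''}{\Phi'^3}.
\]
The diffeomorphism $\Phi$ maps the diffusion to the standard Ornstein--Uhlenbeck process, and the metric induced by $a$ to the Euclidean one. So Assumption 1 of \cite{Bonis} holds, with curvature $\rho=1$ and $c=\kappa=1$. On $h\mathbb Z$, we have $\Phi(x)=x-1$, $a(x)=1$ and $b(x)=-x$.

Let $\nu$ be the law of $n^{-1/2}$ times a sum of $n$ independent uniform signs, and let $K$ flip one sign chosen uniformly. The chain lives on $h\mathbb Z$ and its jumps are $\pm h$. With $s=h^2/2$, we have $b_K=b$ and $\bar a_K=a$ on its state space. The third moment of a jump, divided by $s$, is $-h^2x$, and $M_k=2h^{k-2}$ for all $k$. With $T=1$ and $\tau=h^2$, the right-hand side of \cite[Theorem 3]{Bonis} is thus $O(h)$. Yet the Wasserstein distance for the metric induced by $a$ is at least $|\nu(\Phi)-\mu(\Phi)|=1$.

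That theorem therefore cannot hold with a constant depending only on $T,\rho,d,c,\kappa$. The step that fails is \cite[Proposition 5]{Bonis}, which bounds derivatives of $P_t$ of all orders from the curvature alone. In this example $P_t\Phi=e^{-t}\Phi$ has a third derivative of order $1/h$, while $\Phi'$ is bounded uniformly in $h$.

\section{Approximation arguments}\label{sec:approx}

It remains to deduce Theorem~\ref{thm:main} from Proposition~\ref{pro:core}. Choose $T\ge4$, depending only on $p,c,\kappa$, such that $ce^{-\kappa T}\le\gamma_p/2$. Let $a_\epsilon,b_\epsilon$ be the convolutions of $a,b$ with a smooth probability density supported in the centred ball of radius $\epsilon$. These coefficients are smooth, satisfy Assumption~\ref{ass:mu}(i) with the same $\Lambda$, and are uniformly within $\Lambda\epsilon$ of $a,b$. Let $(P^\epsilon_t)$ be their semigroup. The coupling used for \eqref{eq:sync} gives
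\begin{equation}\label{eq:stability}
W_p(\eta P^\epsilon_t,\eta'P_t)\le C\left(W_p(\eta,\eta')+\epsilon\right),\qquad\eta,\eta'\in\mathcal P_p,\quad t\le T .
\end{equation}
Taking $\eta'=\eta$ and using Assumption~\ref{ass:mu}(ii), we get
\begin{equation}\label{eq:almost}
W_p(\eta P_T^\epsilon,\mu)\le\frac{\gamma_p}2W_p(\eta,\mu)+C\epsilon .
\end{equation}
We iterate \eqref{eq:almost} from $\eta=\mu$, and use \eqref{eq:stability} with $\eta'=\mu$ between multiples of $T$. This shows that $W_p(\mu P^\epsilon_t,\mu)\le C\epsilon$ for all $t\ge0$. Closed balls of $W_p$ are convex and compact for weak convergence. Hence the averages $t^{-1}\int_0^t\mu P^\epsilon_\theta\,d\theta$ have a weak limit point $\mu_\epsilon$ as $t\to\infty$, and $W_p(\mu_\epsilon,\mu)\le C\epsilon$. Since $(P_t^\epsilon)$ preserves bounded continuous functions, $\mu_\epsilon$ is invariant for it.

We may assume $W_p(\nu,\mu)>0$. For small $\epsilon$, inequality \eqref{eq:almost} then gives $W_p(\nu P_T^\epsilon,\mu_\epsilon)\le\gamma_pW_p(\nu,\mu_\epsilon)$. Replacing $a,b$ by $a_\epsilon,b_\epsilon$ changes $\Err$ by at most $2\Lambda\epsilon$. By Proposition~\ref{pro:core},
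\[
W_p(\nu,\mu_\epsilon)\le C(p,\Lambda,T)\left(\Err+2\Lambda\epsilon\right).
\]
Letting $\epsilon\to0$ proves Theorem~\ref{thm:main}.

\end{document}
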